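\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mainthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\size}{\mathsf{size}}
\newcommand{\cosize}{\mathsf{cosize}}
\newcommand{\shape}{\mathsf{shape}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\colex}{\mathsf{colex}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\chain}{\mathsf{chain}}
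\newcommand{\comp}{\mathsf{comp}}
\newcommand{\Mat}{\boldsymbol{\mathsf{Mat}}}
\newcommand{\Nest}{\boldsymbol{\mathsf{Nest}}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{Composing Arbitrary CuTe Layouts:\\
Carries, Algorithms, and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition is the central operation on CuTe layouts, and it is only partially
defined. Carlisle, Shah, Stern, and VanKoughnett compute it for tractable layouts
whose diagrams admit a mutual refinement. An and Zhou recognize composites by
visiting every coordinate, which can take time exponential in the length of the
input. In this paper, we give an algorithm that runs in time polynomial in the bit
length of two arbitrary layouts $A$ and $B$ and returns $B\circ A$ whenever this
composite exists. Deciding whether it exists is $\coNP$-complete, even for
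tractable layouts. More precisely, we attach a directed graph to the diagram of a
coalesced tractable layout $B$. For each fixed diagram pattern, the decision
problem is in $\mathrm P$ if the graph is acyclic and is $\coNP$-complete
otherwise. We also extend the categorical framework to all non-degenerate layouts,
and determine exactly those $B$ for which it accounts for every composite
$B\circ A$. Finally, we give necessary and sufficient conditions, testable in
polynomial time, for logical divisions and logical products to exist.
\end{abstract}

\tableofcontents

\chapter{Introduction}

A GPU kernel locates the entries of a tensor by means of a {\bf layout}, which
writes an index in a mixed radix (the shape) and takes a weighted sum of the digits
(the weights being the strides). In NVIDIA's CuTe library, tiling a tensor and
distributing it over threads are both expressed by {\bf composition} of layouts.
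The composite of two layout functions need not be a layout function. One therefore
has to find $B\circ A$ when it exists, and to tell whether it does.

Carlisle, Shah, Stern, and VanKoughnett \cite{CSSV} approach composition through
{\bf tractable} layouts, whose strides obey a divisibility condition. They show
that non-degenerate tractable layouts correspond to certain morphisms in a category
$\Nest$, and that composing morphisms composes layouts. This yields $B\circ A$
whenever the diagrams of $A$ and $B$ can be joined by a {\bf mutual refinement}.

Two examples show what lies beyond this method. Consider first the tractable
layouts
\[
A=4:3,\qquad B=(5,2):(2,1).
\]
Joining their diagrams would require a mutual refinement of $(3,4)$ and $(5,2)$,
and there is none. Nevertheless, the table
\[
\begin{array}{r|cccc}
x&0&1&2&3\\ \hline
\Phi_A(x)&0&3&6&9\\
\text{digits in radix }(5,2)&(0,0)&(3,0)&(1,1)&(4,1)\\
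\Phi_B(\Phi_A(x))&0&6&3&9
\end{array}
\]
shows that $B\circ A=(2,2):(6,3)$. The composite exists because the addition $3+6$
produces no {\bf carry} in radix $(5,2)$.

Next, fix $u\ge2$ and consider the tractable layouts
\begin{equation}\label{eq:cancel}
A=(u+1):(u^2-1),\qquad B=(u,u,u):(1,0,u).
\end{equation}
For $1\le x\le u$, the digits of $x(u^2-1)$ are $(u-x,u-1,x-1)$, and $B$ sends
them to $x(u-1)$. Hence $B\circ A=(u+1):(u-1)$. This time carries do occur, but
they occur in pairs whose effects {\bf cancel}.

\section{Summary of main results}

We treat both phenomena. Carry-free composition is described by a category $\Mat$,
whose objects are nested tuples and whose morphisms are non-negative integer
matrices taking one coordinate box into another. Each morphism $f$ encodes a layout
$L_f$, and the correspondence and composition theorems of \cite{CSSV} have
counterparts with no tractability hypothesis.

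\begin{mainthm}[see \ref{thm:correspondence} and \ref{thm:functorial}]
For nested tuples $S$ and $T$, the assignment $f\mapsto L_f$ is a bijection
\[
\begin{Bmatrix}\Mat\text{-morphisms}\\ S\to T\end{Bmatrix}
\longleftrightarrow
\begin{Bmatrix}\text{Non-degenerate layouts of shape }S\\
\text{that are carry-free over }T\end{Bmatrix}.
\]
Every non-degenerate layout occurs for some $T$, and $L_{g\circ f}=L_g\circ L_f$
for all composable $f$ and $g$.
\end{mainthm}

If $B$ coalesces to $(u_1,\dots,u_p):(e_1,\dots,e_p)$, then a carry out of digit
$k$ changes the offset by the {\bf jump} $e_{k+1}-u_ke_k$. We call $B$ {\bf rigid}
if no non-empty subfamily of its jumps sums to zero. This is exactly the condition
under which $\Mat$ misses no composite.

\begin{mainthm}[see \ref{thm:complete}]
A layout $B$ is rigid if and only if, for every $A$ such that $B\circ A$ exists,
some refinement of $A$ is encoded by a $\Mat$-morphism into the coalesced shape of
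$B$.
\end{mainthm}

Our principal algorithmic result needs neither tractability nor rigidity.
Throughout, integers are written in binary, and $\lambda$ is the total length of
the input.

\begin{mainthm}[see \ref{thm:compute}]\label{main:compute}
There is a deterministic algorithm that takes arbitrary layouts $A$ and $B$, halts
in time $\lambda^{O(1)}$, and returns $B\circ A$ whenever this composite exists.
\end{mainthm}

When the composite does not exist, this algorithm may return a spurious candidate.
The next two theorems describe the cost of detecting that. The {\bf width} of $A$
is the number of entries left after discarding zero strides, sorting, and
coalescing. It is at most $\len(A)$, and it is at most $1$ if $A$ is compact.

\begin{mainthm}[see \ref{thm:decide}]
The problem of deciding whether $B\circ A$ exists lies in $\coNP$, and can be
solved in time $\size(A)^{1/2}\lambda^{O(1)}$. It can be solved in polynomial time
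for rigid $B$ and arbitrary $A$, and also for arbitrary $B$ when the width of $A$
is bounded by a constant.
\end{mainthm}

The diagram of a coalesced tractable layout has an underlying {\bf pattern}
$\alpha$, obtained by forgetting the numbers and keeping the arrows. We associate
to it a directed graph $\Gamma_\alpha$, and classify every pattern.

\begin{mainthm}[see \ref{thm:dichotomy}]\label{main:dichotomy}
Fix a pattern $\alpha$, and consider the problem of deciding whether $B\circ A$
exists, where $B$ has pattern $\alpha$. If $\Gamma_\alpha$ is acyclic, the problem
is in $\mathrm P$. Otherwise it is $\coNP$-complete, even when $A$ is tractable as
well.
\end{mainthm}

In particular, unless $\NP=\coNP$, no calculus of diagrams that have polynomial
size and can be checked in polynomial time captures exactly the composable pairs of
tractable layouts. The two operations derived from composition escape this
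obstruction.

\begin{mainthm}[see \ref{thm:division} and \ref{thm:product}]
For arbitrary layouts $A$ and $B$, one can decide in polynomial time whether the
logical division $A\oslash B$ exists, and compute it if so. The same holds for the
logical product $A\otimes B$.
\end{mainthm}

\section{Organization}

Chapter \ref{ch:layouts} expresses composability in terms of carries, and
identifies the rigid tractable layouts. Chapter \ref{ch:category} constructs $\Mat$
and determines which composites it accounts for. Chapter \ref{ch:computations}
contains the algorithms, the dichotomy, and the applications to logical division
and logical product.

\section{Related work}

We use the definitions of \cite{CSSV}. Thus strides are non-negative integers, and
a layout function is not extended beyond its domain. Our results are theoretical,
and we do not report an implementation.

\begin{itemize}
\item {\bf Sufficient conditions for composition.} Shah \cite{Shah} and Cecka
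\cite{Cecka} compute composites one mode at a time under divisibility conditions.
The algorithm of \cite{CSSV} is proved correct when it finds a mutual refinement,
and an extension to non-tractable $B$ is illustrated there by an example. As we saw
above, a composite can exist without such divisibility.

\item {\bf Exact recognition.} The closest work is that of An and Zhou \cite{AZ}.
Their Lemma 2 and Theorem 1 decide whether an arbitrary function on a box of $N$
points is a layout, and find its coarsest shape, by scanning all $N$ values. The
reduction to one coordinate at a time, the floor formula \eqref{eq:floor}, and the
idea of reading off a shape from successive failures of linearity all appear there.
Theorem \ref{main:compute} comes from locating those failures without a scan. Their
procedure also covers swizzles and longer chains of layouts, which we do not treat.
Bhaskaracharya, Acharya, Hagedorn, and Grover \cite{BAHG} compute composites using
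integer set relations. We know of no earlier polynomial bound in the bit length for
general composition, and of no earlier hardness result.

\item {\bf Carries.} We recall that overflows between digits were used to study the
merging of strided views in the tinygrad library, in unpublished work of
N.~uit de Bos. We have not been able to consult that work, and claim no priority
for the idea of tracking carries.

\item {\bf Counting and identity testing.} We test whether a function vanishes by
summing its square. Williams \cite{Williams} uses this device for linear
combinations of threshold functions, in combination with the meet-in-the-middle
method of Horowitz and Sahni \cite{HS}. Lemma \ref{lem:zero}(2) adapts that
argument. In fixed dimension we evaluate the sums with Barvinok's algorithm
\cite{Barvinok}. Our hardness proof starts from the familiar observation that
comparing two threshold functions encodes Subset Sum.

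\item {\bf Permutations.} When $\alpha$ is a permutation, $\Gamma_\alpha$ is
essentially the cycle graph of Bafna and Pevzner \cite{BP} with its two boundary
edges removed.
\end{itemize}

\section{Notation}

For a nested tuple $S$ of positive integers with flattening $(s_1,\dots,s_m)$, and
a statement $P$, we write
\begin{align*}
\len(S)&=m, &
[0,S)&=\{x\in\mathbb Z^m\mid 0\le x_i<s_i\},\\
\bar s_i&=s_1\cdots s_i\quad(\bar s_0=1), &
\colex_S(x)&=\textstyle\sum_i x_i\bar s_{i-1},\\
\size(S)&=\bar s_m, &
[P]&=1\text{ if }P\text{ holds, and }0\text{ otherwise}.
\end{align*}
The map $\colex_S$ is a bijection from $[0,S)$ to $[0,\size(S))$. The numbers
$\bar s_0,\dots,\bar s_m$ are the {\it prefix products} of $S$. We also write
$\mathbb N=\{0,1,2,\dots\}$ and $\langle n\rangle_*=\{*,1,\dots,n\}$. Running times
refer to a random access machine.

\chapter{Layouts and their carries}\label{ch:layouts}

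In this chapter we recall layout composition and restate it as the vanishing of a
weighted sum of carries.

\section{Layouts}

\subsection{Basic definitions}

The material of this subsection is from \cite[Chapter 2]{CSSV}.

A {\it layout} $L=S:D$ consists of a nested tuple $S$ of positive integers and a
nested tuple $D$ of non-negative integers, parenthesized in the same way. Let
$s_1:d_1,\dots,s_m:d_m$ be its entries. Its {\it coordinate function} and
{\it layout function} are
\[
\varphi_L(x)=\sum_i x_id_i\quad(x\in[0,S)),\qquad
\Phi_L=\varphi_L\circ\colex_S^{-1}.
\]
Its size and length are those of $S$, and $\cosize(L)=1+\sum_i(s_i-1)d_i$. It is
{\it non-degenerate} if $d_i=0$ whenever $s_i=1$.

We call a flat layout {\it reduced} if $s_i\ge2$ for all $i$ and
$d_{i+1}\ne s_id_i$ for all $i<m$. Flattening $L$, deleting the entries with
$s_i=1$, and merging neighbors with $d_{i+1}=s_id_i$ into $s_is_{i+1}:d_i$ produces
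a reduced layout $\red(L)$ with the same layout function. In \cite{CSSV} it is
denoted $\mathsf{coal}^\flat(L^\flat)$.

A nested tuple $S'$ {\it refines} $S$ if it results from substituting for each
$s_i$ a nested tuple of size $s_i$. If a layout $C$ has shape $S'$, then the part
of $C$ that sits over $s_i$ is a layout $C_i$, called the $i$th {\it relative
mode}, and
\begin{equation}\label{eq:modes}
\Phi_C(\colex_S(x))=\sum_i\Phi_{C_i}(x_i)\qquad(x\in[0,S)).
\end{equation}

\begin{definition}\label{def:composite}
Suppose $\cosize(A)\le\size(B)$. A {\it weak composite} of $A$ and $B$ is a layout
$C$ whose shape refines $\shape(A)$ and which satisfies $\Phi_C=\Phi_B\circ\Phi_A$.
It is the {\it composite} $B\circ A$ if, in addition, each relative mode $C_i$ is
either $1:0$, a single entry $s:d$ with $s\ge2$, or a reduced layout of length at
least $2$. If $\cosize(A)>\size(B)$, there is no composite.
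\end{definition}

There is at most one composite. It exists as soon as a weak composite does, since
we may reduce each relative mode. It depends on $B$ only through $\Phi_B$, so we
are free to replace $B$ by $\red(B)$.

\subsection{Additivity}

\begin{construction}
Suppose $S'$ refines $\shape(A)$. We define a layout $A[S']$ of shape $S'$, called
a {\it refinement} of $A$. If $s:d$ is an entry of $A$, and the part of $S'$ over
$s$ has entries $t_1,\dots,t_r$, then $t_j$ receives the stride
$t_1\cdots t_{j-1}d$ if $t_j>1$, and the stride $0$ if $t_j=1$. The layout $A[S']$
is non-degenerate, and $\Phi_{A[S']}=\Phi_A$ by \eqref{eq:modes}.
\end{construction}

\begin{definition}
Suppose $L$ is a non-degenerate layout with shape $S$ and entries $s_i:d_i$, and
$\cosize(L)\le\size(B)$. Then each $d_i$ is less than $\size(B)$. We write $B_*L$
for the layout with shape $S$ and strides $\Phi_B(d_i)$. We say $B$ is
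{\it additive on} $L$ if
\[
\Phi_B\Bigl(\sum_i x_id_i\Bigr)=\sum_i x_i\Phi_B(d_i)
\qquad\text{for all }x\in[0,S).
\]
\end{definition}

\begin{lemma}\label{lem:additive}
Suppose $\cosize(A)\le\size(B)$ and $S'$ refines $\shape(A)$. Then $A$ and $B$ have
a weak composite of shape $S'$ if and only if $B$ is additive on $A[S']$. In that
case $B_*A[S']$ is the only non-degenerate weak composite of shape $S'$.
\end{lemma}

\begin{proof}
A layout $C$ of shape $S'$ is a weak composite exactly when
$\varphi_C=\Phi_B\circ\varphi_{A[S']}$. Evaluating at unit vectors shows that such
a $C$ has the same stride as $B_*A[S']$ at each shape entry greater than $1$. The
other strides do not affect $\varphi_C$, and they vanish in $B_*A[S']$. Finally,
for $C=B_*A[S']$ the identity $\varphi_C=\Phi_B\circ\varphi_{A[S']}$ is the
definition of additivity.
\end{proof}

\section{Carries}

\subsection{Jumps}

\begin{definition}
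Suppose $B=(u_1,\dots,u_p):(e_1,\dots,e_p)$ is a flat layout. Its {\it jumps} are
the integers
\[
c_k=e_{k+1}-u_ke_k\qquad(1\le k<p).
\]
If $p\ge1$ we also set $c_0=e_1$, which is not counted as a jump.
\end{definition}

The $k$th digit of $y\in[0,\size(B))$ is
$\lfloor y/\bar u_{k-1}\rfloor-u_k\lfloor y/\bar u_k\rfloor$. Multiplying by $e_k$
and summing gives the formula \cite[Lemma 3]{AZ}
\begin{equation}\label{eq:floor}
\Phi_B(y)=\sum_{k=0}^{p-1}c_k\lfloor y/\bar u_k\rfloor .
\end{equation}

\begin{definition}
Suppose $L$ is a layout with shape $S$ and entries $s_i:d_i$, and $U$ is a nested
tuple with entries $u_1,\dots,u_p$. For $1\le k<p$, the $k$th {\it carry} at
$x\in[0,S)$ is
\[
\kappa_k(x)=\Bigl\lfloor\frac{1}{\bar u_k}\sum_i x_i\,(d_i\bmod\bar u_k)\Bigr\rfloor .
\]
We say $L$ is {\it carry-free over} $U$ if $\cosize(L)\le\size(U)$ and all carries
vanish on $[0,S)$. As $\kappa_k$ is non-decreasing in each variable, the second
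condition is equivalent to
\begin{equation}\label{eq:carryfree}
\sum_i(s_i-1)(d_i\bmod\bar u_k)<\bar u_k\qquad(1\le k<p).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:defect}
Suppose $B$ is a flat layout of shape $(u_1,\dots,u_p)$, and $L$ is non-degenerate
with $\cosize(L)\le\size(B)$. Then for all $x\in[0,\shape(L))$,
\[
\Phi_B\Bigl(\sum_i x_id_i\Bigr)-\sum_i x_i\Phi_B(d_i)
=\sum_{k=1}^{p-1}c_k\kappa_k(x).
\]
\end{lemma}

\begin{proof}
Expand the left side by \eqref{eq:floor}. The coefficient of $c_k$ is
$\lfloor\sum_i x_id_i/\bar u_k\rfloor-\sum_i x_i\lfloor d_i/\bar u_k\rfloor$. This
is $0$ for $k=0$, and $\kappa_k(x)$ for $k\ge1$.
\end{proof}

\subsection{Rigid layouts}

\begin{definition}
Suppose $\red(B)$ has jumps $c_1,\dots,c_{p-1}$. We say $B$ is {\it rigid} if
$\sum_{k\in K}c_k\ne0$ for every non-empty $K\subseteq\{1,\dots,p-1\}$.
\end{definition}

\begin{example}\label{ex:rigid}
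The jumps of a reduced layout are non-zero, so every layout of length at most $2$
is rigid. So is every reduced layout whose jumps all have the same sign. The layout
$B$ of \eqref{eq:cancel} has jumps $-u$ and $u$, and is not rigid.
\end{example}

Carries can be large, whereas rigidity only excludes relations with coefficients
$0$ and $1$. This suffices because we can look at a point where carries first
appear.

\begin{proposition}\label{prop:firstcarry}
Suppose $B$ is a reduced rigid layout of shape $U$, and $L$ is non-degenerate with
$\cosize(L)\le\size(B)$. Then $B$ is additive on $L$ if and only if $L$ is
carry-free over $U$.
\end{proposition}

\begin{proof}
If $L$ is carry-free, apply Lemma \ref{lem:defect}. Otherwise, among the points $x$
at which some carry is non-zero, choose one that minimizes $\sum_i x_i$. Then
$x_i>0$ for some $i$, and all carries vanish at the point obtained by lowering
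$x_i$ by one. Since $d_i\bmod\bar u_k<\bar u_k$, it follows that
$\kappa_k(x)\in\{0,1\}$ for every $k$. Thus $\sum_kc_k\kappa_k(x)$ is the sum of a
non-empty subfamily of the jumps, and is non-zero. By Lemma \ref{lem:defect}, $B$
is not additive on $L$.
\end{proof}

\subsection{Tractable layouts}

A layout is {\it tractable} if, once its entries are sorted by stride (with ties
broken by shape), each $i<m$ satisfies $d_i=0$ or $s_id_i\mid d_{i+1}$. We recall
the description of these layouts from \cite[Chapter 3]{CSSV}.

A {\it tuple morphism} $g:(u_1,\dots,u_p)\to(v_1,\dots,v_n)$ is given by a pointed
map $\alpha:\langle p\rangle_*\to\langle n\rangle_*$ that takes each value other
than $*$ at most once, and satisfies $u_k=v_{\alpha(k)}$ whenever $\alpha(k)\ne*$.
Adopt the conventions $*-1=*$ and $\bar v_*=0$. Then $g$ encodes the layout $L_g$
with entries $u_k:e_k$, where $e_k=\bar v_{\alpha(k)-1}$. The layouts $L_g$ are
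exactly the flat tractable layouts. If $B$ is tractable, then so is $\red(B)$, and
the standard representation of $\red(B)$ is a tuple morphism in which all $u_k$ and
$v_j$ are at least $2$.

\begin{definition}
For $\alpha$ as above, the {\it carry graph} $\Gamma_\alpha$ is the directed graph
on the vertices $*,0,1,\dots,n$ whose $k$th edge, for $1\le k<p$, is
\[
\alpha(k)\longrightarrow\alpha(k+1)-1 .
\]
We call $\alpha$ a {\it pattern} if $\Gamma_\alpha$ has no loops. A layout
{\it has pattern} $\alpha$ if it equals $L_g$ for a tuple morphism $g$ over $\alpha$
in which all $u_k$ and $v_j$ are at least $2$.
\end{definition}

Since $u_ke_k=\bar v_{\alpha(k)}$, the jumps of $L_g$ are
\begin{equation}\label{eq:edge}
c_k=\bar v_b-\bar v_a,\qquad\text{where }a\to b\text{ is the }k\text{th edge}.
\end{equation}
When all $u_k$ and $v_j$ are at least $2$, the numbers
$\bar v_*,\bar v_0,\dots,\bar v_n$ are distinct, so $L_g$ is reduced exactly when
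$\Gamma_\alpha$ has no loops. Hence the layouts that have a pattern are precisely
the reduced tractable layouts.

\begin{proposition}\label{prop:acyclic}
A layout with pattern $\alpha$ is rigid if and only if $\Gamma_\alpha$ has no
directed cycle.
\end{proposition}

\begin{proof}
By \eqref{eq:edge}, the jumps along a directed cycle sum to zero. Conversely,
suppose $K$ is a non-empty set of edges with $\sum_{k\in K}c_k=0$. Let $\epsilon_j$
be the in-degree minus the out-degree of the vertex $j$ in $K$. A vertex other than
$*$ has at most one incoming edge and at most one outgoing edge, so
$\epsilon_j\in\{-1,0,1\}$ for $0\le j\le n$. By \eqref{eq:edge},
$\sum_{j=0}^n\epsilon_j\bar v_j=0$. As $\bar v_j>\bar v_0+\dots+\bar v_{j-1}$, we
get $\epsilon_0=\dots=\epsilon_n=0$, and hence also $\epsilon_*=0$. A non-empty set
of edges that is balanced at every vertex contains a directed cycle.
\end{proof}

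\begin{example}\label{ex:patterns}
The projection $(u_1,u_2,u_3):(1,0,u_1)$, with all $u_k\ge2$, has pattern
$(1,*,2)$, whose edges form the cycle $1\to*\to1$. The compact layout
$(2,2,2,4):(1,4,2,8)$, which is the flattening of the tiled layout in the
introduction of \cite{CSSV}, has pattern $(1,3,2,4)$, whose edges form the cycle
$1\to2\to3\to1$. The row-major pattern $(p,\dots,2,1)$ has only edges $j\to j-2$,
and is acyclic.
\end{example}

\chapter{A category of layouts}\label{ch:category}

A morphism of $\Nest$ copies each coordinate to at most one place. We now allow a
coordinate to be scaled and sent to several places, and allow several coordinates
to share a place, provided that no digit overflows.

\section{The category \texorpdfstring{$\Mat$}{Mat}}

\subsection{Basic definitions}

\begin{definition}
The objects of $\Mat$ are the nested tuples of positive integers. Suppose $S$ and
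$T$ have entries $s_1,\dots,s_m$ and $t_1,\dots,t_n$. A morphism $f:S\to T$ is a
matrix $M\in\mathbb N^{n\times m}$ such that
\begin{enumerate}
\item the $i$th column of $M$ is zero whenever $s_i=1$, and
\item $\sum_iM_{ji}(s_i-1)\le t_j-1$ for each $j$.
\end{enumerate}
Morphisms are composed by matrix multiplication.
\end{definition}

Condition 2 says that $M$ maps $[0,S)$ into $[0,T)$, so both conditions are
preserved by products. They force the $j$th row to vanish when $t_j=1$. The
diagonal matrix with entries $[s_i>1]$ is therefore an identity for $S$.

\subsection{From morphisms to layouts}

\begin{construction}
Suppose $f:S\to T$ has matrix $M$. The layout $L_f$ has shape $S$ and strides
\[
d_i=\sum_jM_{ji}\,\bar t_{j-1}.
\]
It is non-degenerate, and $\varphi_{L_f}(x)=\colex_T(Mx)$.
\end{construction}

\begin{example}
A $\Nest$-morphism is a tuple morphism between flattenings. Sending a morphism over
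$\alpha$ to the matrix $M_{ji}=[\alpha(i)=j\text{ and }s_i>1]$ defines a functor
$\Nest\to\Mat$. If the morphism is non-degenerate, meaning that $\alpha(i)=*$
whenever $s_i=1$, then its image encodes the same layout as in \cite{CSSV}.
\end{example}

\begin{example}
The matrix $\left(\begin{smallmatrix}1&1\end{smallmatrix}\right)$ is a morphism
$(3,6)\to8$. It encodes the sliding window $(3,6):(1,1)$, which is not tractable.
\end{example}

\begin{theorem}\label{thm:correspondence}
The assignment $f\mapsto L_f$ is a bijection from the morphisms $S\to T$ in $\Mat$
to the non-degenerate layouts of shape $S$ that are carry-free over $T$. Every
non-degenerate layout is of the form $L_f$.
\end{theorem}

\begin{proof}
Suppose $f:S\to T$ has matrix $M$. Each column of $M$ is zero or is the image of a
unit vector in $[0,S)$, so it lies in $[0,T)$. The $i$th column is thus
$\colex_T^{-1}(d_i)$, which proves injectivity. For $1\le j\le n$ we have
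\[
\sum_i(s_i-1)(d_i\bmod\bar t_j)
=\sum_{l\le j}\bar t_{l-1}\sum_iM_{li}(s_i-1)
\le\sum_{l\le j}\bar t_{l-1}(t_l-1)=\bar t_j-1 .
\]
Also $\varphi_{L_f}$ takes its values in $[0,\size(T))$, so $L_f$ is carry-free
over $T$.

Conversely, suppose $L$ is non-degenerate and carry-free over $T$. Then
$d_i<\size(T)$, and we let $M$ have columns $\colex_T^{-1}(d_i)$. Condition 1 holds
by non-degeneracy. For $1\le j\le n$,
\[
\bar t_{j-1}\sum_iM_{ji}(s_i-1)\le\sum_i(s_i-1)(d_i\bmod\bar t_j)<\bar t_j ,
\]
where for $j=n$ we use $\cosize(L)\le\size(T)$. This gives condition 2, and the
resulting morphism encodes $L$. For the last assertion, take $T$ to be the integer
$\cosize(L)$.
\end{proof}

\subsection{Composition}

\begin{theorem}\label{thm:functorial}
Suppose $f:S\to T$ has matrix $M$, and $B$ is a layout of shape $T$ whose strides
form the row vector $e$. Then $B\circ L_f$ exists, and has shape $S$ and strides
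$eM$. In particular, $L_{g\circ f}=L_g\circ L_f$ for every morphism $g:T\to U$.
\end{theorem}

\begin{proof}
We have $\Phi_B(\varphi_{L_f}(x))=\Phi_B(\colex_T(Mx))=eMx$, so the stated layout
is a weak composite. It has shape $S$ and is non-degenerate, so it is the
composite. If $g$ has matrix $M'$, then $L_g$ has strides
$(\bar u_0,\bar u_1,\dots)M'$ and $L_{g\circ f}$ has strides
$(\bar u_0,\bar u_1,\dots)M'M$.
\end{proof}

\section{Lifts}

\begin{definition}
A {\it lift} of a layout $A$ to $U$ is a morphism $f:S'\to U$ in $\Mat$ such that
$S'$ refines $\shape(A)$ and $L_f=A[S']$.
\end{definition}

\begin{example}
The matrix $\left(\begin{smallmatrix}3&1\\0&1\end{smallmatrix}\right)$ is a
morphism $(2,2)\to(5,2)$ encoding $(2,2):(3,6)$, so it is a lift of $4:3$.
Multiplying it on the left by the stride vector $(2,1)$ gives $(6,3)$, as in the
introduction.
\end{example}

\begin{theorem}\label{thm:complete}
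Suppose $B$ is a layout and $U=\shape(\red(B))$. If $A$ has a lift to $U$, then
$B\circ A$ exists. The converse holds for every layout $A$ if and only if $B$ is
rigid.
\end{theorem}

\begin{proof}
We may assume that $B$ is reduced, with entries $u_k:e_k$ for $1\le k\le p$. If $f$
is a lift of $A$, then $B\circ L_f$ exists by Theorem \ref{thm:functorial}, and it
is a weak composite of $A$ and $B$.

Suppose $B$ is rigid and $B\circ A$ exists. By Lemma \ref{lem:additive}, $B$ is
additive on some $A[S']$. This layout is carry-free over $U$ by Proposition
\ref{prop:firstcarry}, and Theorem \ref{thm:correspondence} supplies a lift.

Suppose instead that $\sum_{k\in K}c_k=0$ for some non-empty
$K\subseteq\{1,\dots,p-1\}$. Set
\[
y=\sum_{k\in K}(u_k-1)\bar u_{k-1},\qquad z=\sum_{k\in K}\bar u_{k-1},\qquad
A=(2,2):(y,z).
\]
The number $y+z=\sum_{k\in K}\bar u_k$ has digit $1$ in the positions $k+1$ with
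$k\in K$, and digit $0$ elsewhere. In particular it is less than $\size(B)$, and
\[
\Phi_B(y+z)=\sum_{k\in K}e_{k+1}=\sum_{k\in K}u_ke_k=\Phi_B(y)+\Phi_B(z).
\]
So $B\circ A$ exists. A refinement of $(2,2)$ has two entries equal to $2$ and all
others equal to $1$. The non-zero columns of a lift would therefore be the digit
vectors of $y$ and $z$. For $k\in K$ their $k$th entries sum to $u_k$, which
violates condition 2.
\end{proof}

\begin{corollary}
Suppose $U$ is a tuple of integers greater than $1$. Then $A$ has a lift to $U$ if
and only if $B\circ A$ exists for every layout $B$ of shape $U$.
\end{corollary}

\begin{proof}
One direction follows from Theorem \ref{thm:functorial}. For the other, apply
Theorem \ref{thm:complete} to the layout with $e_1=1$ and $e_{k+1}=u_ke_k+1$, which
is reduced and rigid.
\end{proof}

\chapter{Computations}\label{ch:computations}

When $B$ is not rigid, carries can cancel over an exponentially long range, as they
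do in \eqref{eq:cancel}. We first show how to detect such cancellation in
polynomial time when the number of coordinates is fixed. One coordinate at a time
is enough to compute composites. We then show that cancellation across many
coordinates makes their existence hard to decide.

\section{Composition of arbitrary layouts}

\subsection{Floor sums}

\begin{definition}
A {\it floor sum} on a box $X=[0,(s_1,\dots,s_m))$ is an expression
\[
E(x)=\sum_\nu\gamma_\nu\lfloor\ell_\nu(x)/b_\nu\rfloor ,
\]
where the $\gamma_\nu$ are integers, the $b_\nu$ are positive integers, and the
$\ell_\nu$ are linear forms with coefficients in $\mathbb N$.
\end{definition}

We use the following theorem of Barvinok \cite{Barvinok}: for each fixed $r$, the
number of integer points in a polytope in $\mathbb R^r$, given by linear
inequalities with integer coefficients written in binary, can be computed in
deterministic polynomial time. A floor sum may have many terms, so we cannot afford
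a new variable for each of them. Squaring lets us treat the terms two at a time.

\begin{lemma}\label{lem:zero}
Suppose a box $X\subset\mathbb Z^m$ and a floor sum $E$ on $X$ are given, with
total bit length $\lambda$. Whether $E$ vanishes identically on $X$ can be decided
\begin{enumerate}
\item in polynomial time, if $m$ is fixed, and
\item in time $|X|^{1/2}\lambda^{O(1)}$ in general.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $E$ vanishes on $X$ if and only if $\sum_{x\in X}E(x)^2=0$. After
expanding the square, it is enough to evaluate at most $\lambda^2$ sums of the form
\[
G=\sum_{x\in X}\lfloor\ell(x)/b\rfloor\,\lfloor\ell'(x)/b'\rfloor .
\]

For 1, note that $G$ is the number of integer points $(x,y,z)$ in the polytope in
$\mathbb R^{m+2}$ defined by
\[
0\le x_i\le s_i-1,\qquad b\le by\le\ell(x),\qquad b'\le b'z\le\ell'(x),
\]
and apply Barvinok's theorem.

For 2, let $N=|X|$, which we may assume exceeds $1$. Choose $j$ with
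$\bar s_{j-1}\le\sqrt N<\bar s_j$, and put $t=\lceil\sqrt N/\bar s_{j-1}\rceil$.
Then $t\le s_j$ and $\sqrt N\le\bar s_{j-1}t\le2\sqrt N$. Write $s_j=qt+r$ with
$0\le r<t$. Let $Y$ consist of the points of $X$ that are supported on the first
$j$ coordinates and have $y_j<t$. Let $Z$ consist of those that are supported on
the coordinates $j,\dots,m$ and have $z_j\in\{0,t,\dots,(q-1)t\}$. Addition is a
bijection from $Y\times Z$ to $\{x\in X\mid x_j<qt\}$, and we have
$|Y|\le2\sqrt N$ and $|Z|\le N/|Y|\le\sqrt N$. The rest of $X$ decomposes in the
same way, with the conditions $y_j<r$ and $z_j=qt$, into sets that are no larger.
So it suffices to sum over one such product $Y\times Z$.

Substitute
\[
\lfloor\ell(y+z)/b\rfloor=\lfloor\ell(y)/b\rfloor+\lfloor\ell(z)/b\rfloor
+\bigl[\ell(y)\bmod b\ \ge\ b-(\ell(z)\bmod b)\bigr],
\]
and likewise for $\ell'$ and $b'$. We obtain nine sums of the form
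\[
\sum_{y\in Y}\sum_{z\in Z}w(y)\,w'(z)\,
[\rho(y)\ge\sigma(z)]\,[\rho'(y)\ge\sigma'(z)],
\]
where a missing comparison is written as $0\ge0$. To evaluate one of them, sort $Y$
by $\rho$, and visit the points $z$ in decreasing order of $\sigma(z)$. Maintain
the points $y$ with $\rho(y)\ge\sigma(z)$ in a balanced search tree ordered by
$\rho'$, in which each node stores the total weight $w$ of its subtree. Each $y$ is
inserted at most once, and the sum over $y$ for a given $z$ is a single range
query. This takes $O(\sqrt N\log N)$ operations on integers of $\lambda^{O(1)}$
bits.
\end{proof}

\subsection{The composition algorithm}

\begin{definition}
Suppose $s\ge2$, $d\ge0$, and $(s-1)d<\size(B)$. We write $\run_B(s:d)$ for the
largest $t\in\{2,\dots,s\}$ such that $B$ is additive on the layout $t:d$. This is
well defined, since $B$ is always additive on $2:d$.
\end{definition}

\begin{lemma}\label{lem:run}
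The integer $\run_B(s:d)$ can be computed from $B$, $s$, and $d$ in polynomial
time.
\end{lemma}

\begin{proof}
By \eqref{eq:floor}, the function $\Phi_B(xd)-x\Phi_B(d)$ is a floor sum in the
single variable $x$. Lemma \ref{lem:zero}(1) decides whether it vanishes on
$[0,t)$. This property is inherited by smaller $t$, so binary search finds the
largest such $t$ with $O(\log s)$ tests.
\end{proof}

\begin{algo}[Composition of arbitrary layouts]\label{alg}
The input is a pair of layouts $A$ and $B$.
\begin{enumerate}
\item If $\cosize(A)>\size(B)$, return {\bf None}.
\item For each entry $s_i:d_i$ of $A$, set $(s,d)\gets(s_i,d_i)$ and $T_i\gets()$.
While $s>1$:
\begin{enumerate}
\item compute $t=\run_B(s:d)$;
\item if $t$ does not divide $s$, return {\bf None};
\item append $t$ to $T_i$, and set $(s,d)\gets(s/t,\,td)$.
\end{enumerate}
\item Form $S'$ from $\shape(A)$ by substituting $T_i$ for $s_i$ whenever
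$\len(T_i)\ge2$.
\item Return $B_*A[S']$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:compute}
Algorithm \ref{alg} runs in polynomial time. If $B\circ A$ exists, then the
algorithm returns it. Moreover, $B\circ A$ exists if and only if the algorithm
reaches step 4 and $B$ is additive on $A[S']$.
\end{theorem}

\begin{proof}
After step 1, each entry of $A$ satisfies $(s-1)d<\size(B)$. Step 2(c) preserves
this inequality because $(s/t-1)td\le(s-1)d$, so every call in step 2(a) is
legitimate. It also preserves $sd$, so the numbers involved have $O(\lambda)$ bits.
Each iteration at least halves $s$, so there are at most $\log_2\size(A)$
iterations in all. The time bound follows from Lemma \ref{lem:run}.

Suppose $C=B\circ A$ exists. Fix an entry $s:d$ of $A$, and let $C_i$ be the
corresponding relative mode. If $s=1$, then $C_i=1:0$ and the algorithm leaves this
shape entry alone. Otherwise $C_i$ has entries $t_1:g_1,\dots,t_r:g_r$, where
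$t_j\ge2$, $g_{j+1}\ne t_jg_j$, and $t_1\cdots t_r=s$. Setting all other
coordinates to zero in \eqref{eq:modes} gives
\[
\Phi_B(xd)=\Phi_{C_i}(x)\qquad(0\le x<s).
\]
Hence $\Phi_B(xd)=xg_1=x\Phi_B(d)$ for $x<t_1$. If $r=1$, then $t_1=s$. If $r>1$,
then $\Phi_B(t_1d)=g_2\ne t_1\Phi_B(d)$. In both cases $\run_B(s:d)=t_1$, and this
divides $s$. Furthermore, $x\mapsto\Phi_B(xt_1d)$ on $[0,s/t_1)$ is the layout
function of $(t_2,\dots,t_r):(g_2,\dots,g_r)$. By induction on $r$, the loop ends
with $T_i=(t_1,\dots,t_r)$.

Thus the algorithm reaches step 4 with $S'=\shape(C)$. As $C$ is non-degenerate,
Lemma \ref{lem:additive} shows that $B$ is additive on $A[S']$ and that
$C=B_*A[S']$. Conversely, if $B$ is additive on $A[S']$, then the same lemma
provides a weak composite.
\end{proof}

\subsection{Examples}

\begin{example}
Suppose $A=4:3$ and $B=(5,2):(2,1)$. Since $\Phi_B(6)=3\ne2\Phi_B(3)$, we have
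$\run_B(4:3)=2$, and the loop continues with $2:6$. So $A[S']=(2,2):(3,6)$, and the
output is $(2,2):(6,3)$.
\end{example}

\begin{example}
For the pair \eqref{eq:cancel}, the first run has length $u+1$. The algorithm
returns $(u+1):(u-1)$ in time polynomial in $\log u$.
\end{example}

\begin{example}
Suppose $A=(2,2):(1,1)$ and $B=(2,2):(2,1)$. The output is $(2,2):(2,2)$. However,
$\Phi_B(1+1)=1\ne4$, so there is no composite. The additivity condition in Theorem
\ref{thm:compute} cannot be omitted.
\end{example}

\subsection{Deciding composability}

\begin{definition}
Suppose $A$ is a layout. Let $A^+$ be the flat layout formed by the entries of $A$
with $s_i>1$ and $d_i>0$, sorted by stride with ties broken by shape. The
{\it width} of $A$ is $\wid(A)=\len(\red(A^+))$.
\end{definition}

\begin{theorem}\label{thm:decide}
The problem of deciding whether $B\circ A$ exists
\begin{enumerate}
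\item lies in $\coNP$,
\item can be solved in polynomial time on inputs for which $B$ is rigid,
\item can be solved in polynomial time on inputs with $\wid(A)\le w$, for each
fixed $w$, and
\item can be solved in time $\size(A)^{1/2}\lambda^{O(1)}$ on all inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $B$ by $\red(B)$ and run Algorithm \ref{alg}. If it returns {\bf None},
there is no composite. Otherwise let $C$ be its output. By Theorem
\ref{thm:compute}, it remains to decide whether $B$ is additive on $A[S']$.

A point at which additivity fails is a certificate that can be checked in
polynomial time, which proves 1. If $B$ is rigid, then by Proposition
\ref{prop:firstcarry} we need only check the inequalities \eqref{eq:carryfree} for
$A[S']$, which proves 2.

For 3 and 4, we use \eqref{eq:modes} to write additivity as
\[
\Phi_B\Bigl(\sum_ix_id_i\Bigr)=\sum_i\Phi_{C_i}(x_i)\qquad(x\in[0,\shape(A))),
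\]
where $s_i:d_i$ are the entries of $A$. An entry with $s_i=1$ or $d_i=0$
contributes zero to both sums. Let $C^+$ be the flat concatenation of the remaining
$C_i$, in the order in which their entries occur in $A^+$. The condition becomes
$\Phi_B\circ\Phi_{A^+}=\Phi_{C^+}$. Put $R=\red(A^+)$ and $T=\shape(R)$. Since
$\Phi_R=\Phi_{A^+}$, the condition says that
\[
E(y)=\Phi_B(\varphi_R(y))-\Phi_{C^+}(\colex_T(y))
\]
vanishes on $[0,T)$. Both $\varphi_R$ and $\colex_T$ are linear forms with
coefficients in $\mathbb N$, so \eqref{eq:floor} expresses $E$ as a floor sum of
polynomial length. The box $[0,T)$ has dimension $\wid(A)$ and at most $\size(A)$
points. Now apply Lemma \ref{lem:zero}.
\end{proof}

\begin{remark}
If $B$ is reduced and rigid, no lattice point counting is needed. By Proposition
\ref{prop:firstcarry}, $\run_B(s:d)$ is the minimum of $s$ and the numbers
$\lceil\bar u_k/(d\bmod\bar u_k)\rceil$, taken over those $1\le k<p$ for which
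$\bar u_k\nmid d$.
\end{remark}

\section{Composition of tractable layouts}

We now show that any cycle in a carry graph can be used to compare two threshold
functions. Tractability of $A$ does not prevent this. The carries depend only on
the residues of the strides of $A$, and we can realize the required residues by
strides that divide one another.

\begin{theorem}\label{thm:dichotomy}
Fix a pattern $\alpha$. Consider the problem of deciding whether $B\circ A$ exists,
given a layout $A$ and a layout $B$ with pattern $\alpha$.
\begin{enumerate}
\item If $\Gamma_\alpha$ has no directed cycle, the problem is in $\mathrm P$.
\item If $\Gamma_\alpha$ has a directed cycle, the problem is $\coNP$-complete. It
remains so when $A$ is a tractable layout of shape $(2,\dots,2)$ with positive
strides, and all shape entries and non-zero strides of $B$ are powers of $2$.
\end{enumerate}
\end{theorem}

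\begin{proof}
Part 1 follows from Proposition \ref{prop:acyclic} and Theorem
\ref{thm:decide}(2). Membership in $\coNP$ is Theorem \ref{thm:decide}(1). For
hardness, let $\alpha$ have domain $\langle p\rangle_*$, let
$K\subseteq\{1,\dots,p-1\}$ index the edges of a directed cycle, and fix
$k_0\in K$. By \eqref{eq:edge} and the absence of loops, every layout with pattern
$\alpha$ satisfies
\begin{equation}\label{eq:cycle}
\sum_{k\in K\setminus\{k_0\}}c_k=-c_{k_0}\ne0 .
\end{equation}

\smallskip\noindent{\it Step 1: the instance.}
We reduce from Subset Sum, which is $\NP$-complete \cite{Karp}. Take positive
integers $a_1,\dots,a_{m-1}$ with sum $W$, and a target $1\le\tau_0\le W$. Put
$a_m=W+1$ and $\tau=\tau_0+W+1$. The instance has a solution if and only if
$a\cdot x=\tau$ for some $x\in\{0,1\}^m$. We have
\begin{equation}\label{eq:normal}
a_i\le\tau-1\ \text{ for all }i,\qquad \sum_ia_i<2\tau-1 .
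\end{equation}

\smallskip\noindent{\it Step 2: the residues.}
For $1\le k<p$, define a vector $\theta_k\in\mathbb Q^m$ by
\[
\theta_{ki}=\begin{cases}
2a_i/(2\tau-1)&k\in K\setminus\{k_0\},\\
2a_i/(2\tau+1)&k=k_0,\\
0&k\notin K.
\end{cases}
\]
Let $q$ be the least power of $2$ exceeding $2^{m+1}m(2\tau+1)$, and let
$Q=q^{p-1}$. Let $w_{ki}$ be the least integer such that $w_{ki}\ge q\theta_{ki}$
and $w_{ki}\equiv2^{i-1}\pmod{2^m}$. By \eqref{eq:normal} we have
$\theta_{ki}\le1-1/(2\tau-1)$, so
\[
0\le w_{ki}<q\theta_{ki}+2^m<q .
\]
The $w_{ki}$ are therefore the base $q$ digits of
$r_i=\sum_{k=1}^{p-1}w_{ki}q^{k-1}<Q$. The fraction $(r_i\bmod q^k)/q^k$ lies
between $w_{ki}/q$ and $(w_{ki}+1)/q$, so
\begin{equation}\label{eq:approx}
0\le\frac{r_i\bmod q^k}{q^k}-\theta_{ki}<\frac{2^m+1}{q}<\frac1{m(2\tau+1)} .
\end{equation}
Since $2^m\mid q$, we also have $r_i\equiv2^{i-1}\pmod{2^m}$. Thus any integer
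congruent to $r_i$ modulo $Q$ is an odd multiple of $2^{i-1}$.

\smallskip\noindent{\it Step 3: the layouts.}
We construct positive integers $d_i\equiv r_i\pmod Q$, starting from $d_1=r_1$.
Given $d_i$ with $i<m$, the odd numbers $d_i/2^{i-1}$ and $r_{i+1}/2^i$ are units
modulo $Q$. We can therefore compute $1\le h_i<Q$ with
\[
h_i\cdot d_i/2^{i-1}\equiv r_{i+1}/2^i\pmod Q .
\]
Put $d_{i+1}=2h_id_i$, so that $d_{i+1}\equiv r_{i+1}\pmod Q$. Since
$2d_i\mid d_{i+1}$, the layout
\[
A=(2,\dots,2):(d_1,\dots,d_m)
\]
is tractable. Let $u_1=\dots=u_{p-1}=q$, and let $u_p$ be the least power of $2$
that is at least $\cosize(A)$. Set $v_{\alpha(k)}=u_k$ whenever $\alpha(k)\ne*$,
and set all other $v_j$ equal to $2$. The resulting tuple morphism encodes a layout
$B$ with pattern $\alpha$ and $\size(B)\ge\cosize(A)$. As $d_i\le(2Q)^i$, the whole
construction takes polynomial time.

\smallskip\noindent{\it Step 4: the carries.}
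Suppose $x\in\{0,1\}^m$ and $1\le k<p$. Since $\bar u_k=q^k$ divides $Q$,
\eqref{eq:approx} gives
\[
\kappa_k(x)=\lfloor\theta_k\cdot x+\eta\rfloor
\qquad\text{for some }0\le\eta<1/(2\tau+1).
\]
The rational number $\theta_k\cdot x$ has denominator at most $2\tau+1$, so adding
$\eta$ does not change its floor. It is less than $2$ by \eqref{eq:normal}. Hence
\[
\kappa_k(x)=\begin{cases}
[a\cdot x\ge\tau]&k\in K\setminus\{k_0\},\\
{[a\cdot x\ge\tau+1]}&k=k_0,\\
0&k\notin K,
\end{cases}
\]
and \eqref{eq:cycle} yields
\[
\sum_{k=1}^{p-1}c_k\kappa_k(x)=-c_{k_0}\,[a\cdot x=\tau].
\]
By Lemma \ref{lem:defect}, $B$ is additive on $A$ exactly when the instance has no
solution. A refinement of $A$ differs from $A$ only by parentheses and entries
$1:0$, which do not affect additivity. By Lemma \ref{lem:additive}, $B\circ A$
exists exactly when the instance has no solution.
\end{proof}

\begin{remark}
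By Example \ref{ex:patterns}, the problem is $\coNP$-complete for projections $B$
of length $3$ and for compact $B$ of length $4$. Neither length can be lowered
unless $\mathrm P=\NP$. Indeed, all layouts of length at most $2$ are rigid. For a
pattern with $p=3$, a cycle must use both edges. This forces
$\alpha(2)-1=\alpha(2)$, that is, $\alpha(2)=*$, which is impossible for a compact
layout.
\end{remark}

\begin{corollary}
Assume the Exponential Time Hypothesis. Then there is a constant $\gamma>0$ such
that composability of tractable layouts cannot be decided in time
$\size(A)^\gamma\lambda^{O(1)}$.
\end{corollary}

\begin{proof}
By \cite{IPZ}, the hypothesis implies that for some $\delta>0$, instances of 3-SAT
with $n$ variables and clauses in total cannot be decided in time
$2^{\delta n}n^{O(1)}$. The standard reduction turns such an instance into a Subset
Sum instance with $2n$ integers. The reduction above, with $\alpha=(1,*,2)$, then
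gives $\size(A)=2^{2n+1}$ and $\lambda=n^{O(1)}$. Take $\gamma=\delta/2$.
\end{proof}

Under this hypothesis, then, the exponent $1/2$ in Theorem \ref{thm:decide}(4)
cannot be made arbitrarily small. We do not claim that it is optimal.

\section{Logical division and logical product}

We recall complements from \cite[Chapter 2]{CSSV}. Let $s_1:d_1,\dots,s_m:d_m$ be
the entries of a layout $L$ with $s_i>1$, sorted by stride. Then $L$ is
{\it $N$-complementable} if these strides are positive, $s_id_i\mid d_{i+1}$ for
$i<m$, and $s_md_m\mid N$. In that case $\comp(L,N)$ is obtained by coalescing
\begin{equation}\label{eq:comp}
\Bigl(d_1,\frac{d_2}{s_1d_1},\dots,\frac N{s_md_m}\Bigr):(1,s_1d_1,\dots,s_md_m),
\end{equation}
which is read as $(N):(1)$ if $m=0$. The concatenation $(L,\comp(L,N))$ is
{\it compact} of size $N$, meaning that its layout function permutes $[0,N)$. The
two operations are
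\[
A\oslash B=A\circ\bigl(B,\comp(B,\size(A))\bigr),\qquad
A\otimes B=\bigl(A,\ \comp(A,\size(A)\cosize(B))\circ B\bigr),
\]
and each is defined when the complement and the composite in its formula exist.

\subsection{Logical division}

It is shown in \cite{CSSV} that a layout $L$ of size $N$ is compact exactly when
its entries with $s_i>1$ are, in some order,
\[
(b_1/b_0):b_0,\quad\dots,\quad(b_r/b_{r-1}):b_{r-1}
\]
for integers $1=b_0<\dots<b_r=N$, each dividing the next. We write
$\chain(L)=\{b_0,\dots,b_r\}$. Refining an entry inserts a chain of divisors
between two consecutive $b_j$. Hence the sets $\chain(L[S'])$ are exactly the
divisibility chains from $1$ to $N$ that contain $\chain(L)$.

\begin{proposition}\label{prop:compact}
Suppose $L$ is compact of size $N$, and $B$ is a reduced layout of shape
$(u_1,\dots,u_p)$ with $N\le\size(B)$. Then $B\circ L$ exists if and only if
\[
\chain(L)\cup\{\bar u_k\mid\bar u_k<N\}
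\]
is totally ordered by divisibility.
\end{proposition}

\begin{proof}
Let $L'$ be a refinement of $L$, with chain $b_0<\dots<b_r$. By Lemma
\ref{lem:additive} and the description above, it suffices to show that $B$ is
additive on $L'$ if and only if every $\bar u_k<N$ is one of the $b_j$.

Up to order, the non-trivial coordinates of $x$ are the digits of
$y=\varphi_{L'}(x)$ in radix $(b_1/b_0,\dots,b_r/b_{r-1})$. So $B$ is additive on
$L'$ exactly when $\Phi_B|_{[0,N)}$ is a linear combination of these digits. The
digits span the same space of functions as the floors $\lfloor y/b_j\rfloor$ with
$j<r$. On the other hand, \eqref{eq:floor} gives
\[
\Phi_B(y)=\sum_{\bar u_k<N}c_k\lfloor y/\bar u_k\rfloor\qquad(0\le y<N),
\]
where the $\bar u_k$ are distinct, $\bar u_0=b_0$, and $c_k\ne0$ for $k\ge1$. The
functions $\lfloor y/b\rfloor$ with $1\le b<N$ are linearly independent on $[0,N)$,
as one sees by evaluating a relation at the least $b$ that occurs in it. The claim
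follows.
\end{proof}

\begin{theorem}\label{thm:division}
Suppose $A$ and $B$ are layouts, and let $s_i:d_i$ be the entries of $B$ with
$s_i>1$. Then $A\oslash B$ exists if and only if
\begin{enumerate}
\item $B$ is $\size(A)$-complementable, and
\item the numbers $d_i$ and $s_id_i$, together with the prefix products of
$\shape(\red(A))$, are totally ordered by divisibility.
\end{enumerate}
These conditions can be tested, and $A\oslash B$ computed when they hold, in
polynomial time.
\end{theorem}

\begin{proof}
Condition 1 is the existence of the complement. Assume it, and put $N=\size(A)$.
When \eqref{eq:comp} is coalesced, entries of shape $1$ are deleted but no others
merge: the $i$th entry has shape times stride equal to $d_i$ for $i\le m$, and all
later strides are at least $s_id_i>d_i$. So the chain of $(B,\comp(B,N))$ consists
of $1$, $N$, and the numbers $d_i$ and $s_id_i$. Apply Proposition
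\ref{prop:compact} with $\red(A)$ as the outer layout. The conditions involve
polynomially many divisibility tests, and Theorem \ref{thm:compute} computes the
result.
\end{proof}

\subsection{Logical product}

\begin{theorem}\label{thm:product}
Suppose $A$ and $B$ are layouts, and $N=\size(A)\cosize(B)$. Then $A\otimes B$
exists if and only if $A$ is $N$-complementable and $B$ has a lift to the shape of
$\red(\comp(A,N))$. These conditions can be tested, and $A\otimes B$ computed when
they hold, in polynomial time.
\end{theorem}

\begin{proof}
Suppose $A$ is $N$-complementable. In \eqref{eq:comp}, the shape times the stride
of any entry is smaller than every later stride. Hence all jumps of
$\red(\comp(A,N))$ are positive, and $\comp(A,N)$ is rigid. The criterion now
follows from Theorem \ref{thm:complete}, and the time bounds follow from Theorems
\ref{thm:compute} and \ref{thm:decide}(2).
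\end{proof}

\end{document}
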